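# Learned Robust PCA Is a Universal Equivariant Low-Rank Estimator on Generic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Learned Robust PCA (LRPCA) network of Cai, Liu and Yin trains only one threshold and one step size per layer. We determine which estimators it can express. For every input distribution concentrated on an explicit generic set, the limits in probability of LRPCA networks with positive parameters are exactly the estimators of rank at most $r$ that commute with signed row and column permutations, and with transposition in the square case. Hence LRPCA approaches the best truncated squared risk of any such estimator. In a random model of fixed rank and large dimension, it tolerates any fixed outlier fraction below one with high probability, even when all outliers have the same sign. These results allow unbounded depth and step sizes. For finite data we determine the depth up to a constant: fitting arbitrary labels in an explicit open cone on $N$ generic $n\times n$ inputs, to any accuracy, takes $\Theta(Nnr)$ layers.

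## 1 Introduction

Robust principal component analysis (RPCA) asks for the rank-$r$ part of
$$Y=X_\star+S_\star\in\mathbb R^{n_1\times n_2},$$
where $S_\star$ holds the outliers. LRPCA [1] unfolds scaled gradient descent [2] with soft-thresholding. Its recovery theorem allows an outlier fraction $\alpha\lesssim1/(\mu r^{3/2}\kappa)$, where $\mu$ is the incoherence and $\kappa$ is the condition number. The thresholds in that theorem are computed from $X_\star$. A trained network must instead use the same parameters on every input.

Such a network looks very restricted. It has no weight matrices, its hidden state has fewer degrees of freedom than its input, and every layer is a preconditioned gradient step on a Huber loss. One might expect training to change little beyond the speed of convergence. This leads to our question: *which estimators can one shared sequence of positive thresholds and step sizes express?* We show that on generic data, rank and symmetry are the only restrictions.

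**Related work.** Convex programming [3] and AltProj [4] tolerate a worst-case outlier fraction of order $1/(\mu r)$. With random supports and symmetric random signs, convex programming tolerates any fixed fraction below one [5]. LRPCA has been extended to missing entries [6]. These works analyze particular parameter choices, and do not describe the class of maps over which LRPCA is trained.

Learning only the hyperparameters of a solver is one of the unfolding designs surveyed in [7]. The expressible estimators have been identified for a linear unrolled model [8], and universality is known for an unfolded method containing neural modules [9].

The closest results treat deep networks as control systems. Cuchiero, Larsson and Teichmann [10] interpolate finite data using five designed or random vector fields with signed scalar controls; see also [11]. Cheng, Li, Lin and Shen [12] characterize interpolation for affine-invariant control families and show that interpolation does not in general imply approximation. These theorems do not cover LRPCA, whose layers are prescribed, have positive controls, lack affine invariance, and become singular when the rank drops.

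**Contribution.** Under the genericity condition in Assumption 1, we prove the following.

1. We characterize the closure of the LRPCA networks under convergence in probability (Theorem 1).
2. We give upper and lower bounds, asymptotically within a factor of four, on the depth needed to fit labels in an open cone (Theorem 2). They do not depend on the accuracy.
3. We identify the infimum of the truncated training risk, and obtain recovery under dense outliers without sign symmetry (Corollaries 3 and 4).

**Notation.** Throughout, $1\le r<\min(n_1,n_2)$. The rank-$r$ matrices form a connected analytic manifold $\mathcal M$ of dimension $d=r(n_1+n_2-r)$. Its closure $\overline{\mathcal M}$ consists of the matrices of rank at most $r$. We write $X^\dagger$ for the pseudoinverse, $\|X\|_\infty$ for the largest entry magnitude, $Y_r$ for the rank-$r$ truncated SVD of $Y$, and $E=Y-Y_r$. Soft-thresholding is $\mathcal S_\zeta$, and $\psi_\zeta(M)=M-\mathcal S_\zeta(M)$ clips entries to $[-\zeta,\zeta]$. We set $\psi_\infty(M)=M$.

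## 2 The network and its expressive power

**Layers.** LRPCA starts from a factorization of $X_0=(\psi_{\zeta_0}(Y))_r$. With $C=\psi_\zeta(Y-LR^\top)$, one layer computes
$$L_+=L+\eta CR(R^\top R)^{-1},\qquad R_+=R+\eta C^\top L(L^\top L)^{-1}.$$
For $X=LR^\top$ we have $X^\dagger=R(R^\top R)^{-1}(L^\top L)^{-1}L^\top$. The layer therefore acts on $X$ by
$$\mathcal L_{\zeta,\eta}(X)=Q_X\big(X+\eta\,\psi_\zeta(Y-X)\big),\qquad Q_X(M):=MX^\dagger M. \tag{1}$$
A $K$-layer network has parameters $\Theta\in(0,\infty)^{2K+1}$ and output $X_K(Y,\Theta)$. The output is undefined if the initial truncation is not unique or an iterate has rank below $r$. An undefined output always counts as a failure.

**Symmetry.** Let $G$ be the finite group of linear maps generated by signed permutations of rows and columns, together with transposition if $n_1=n_2$. A map $f$ is *equivariant* if $f(gY)=gf(Y)$ for all $g\in G$. By (1), every network is equivariant on its domain.

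### 2.1 Theoretical results

Call an array *untied* if its entries are nonzero and have pairwise distinct magnitudes. Call $Y$ *regular* if its singular values are distinct and nonzero, and both $Y$ and $Y-Y_r$ are untied.

**Assumption 1 (Generic input).** The random matrix $Y$ is regular almost surely.

This holds whenever $Y$ has a density. It also holds for many noiseless low-rank plus sparse models (Lemma 12).

**Theorem 1 (Universality).** *Under Assumption 1, the following are equivalent for a Borel map $f:\mathbb R^{n_1\times n_2}\to\overline{\mathcal M}$.*

*(i) The map $f$ agrees almost surely with an equivariant Borel map into $\overline{\mathcal M}$.*

*(ii) For every $\varepsilon>0$ there are $K$ and $\Theta\in(0,\infty)^{2K+1}$ such that*
$$\mathbb P\big(\|X_K(Y,\Theta)-f(Y)\|_{\mathrm F}\le\varepsilon\big)\ge1-\varepsilon.$$

For finite data we can count layers. Given the compact SVD $Y_r=U\Sigma V^\top$, let $\mathcal T(Y)$ consist of the $T\in\mathcal M$ for which $\Sigma^{-1}U^\top TV$ has no eigenvalue in $(-\infty,0]$. This is an open cone in $\mathcal M$. It contains every rank-$r$ matrix at spectral distance less than $\sigma_r(Y)$ from $Y_r$.

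**Theorem 2 (Depth for finite data).** *Let $Y^1,\dots,Y^N$ be regular, and suppose the combined array of their residuals $Y^i-Y^i_r$ is untied.*

*(a) For any labels $T^i\in\mathcal T(Y^i)$ and any $\varepsilon>0$, some network with at most $2Nd+1$ layers fits every label to within $\varepsilon$.*

*(b) If $2K+1<Nd$, the label tuples that $K$-layer networks can fit to arbitrary accuracy form a null subset of $\mathcal M^N$.*

Almost every $N$-tuple of inputs satisfies the hypothesis, since rescaling an input rescales its residual. All proofs are in Appendix A.

**Technical innovation.** The main step is to make a fixed parameter sequence branch on its input. Clipping bounds the correction in (1), while $Q_X$ is homogeneous. A layer therefore has almost no relative effect on a state much larger than $\eta\zeta$. We use the scale of the state as memory: one group of inputs waits at a large scale while a subnetwork processes the others, and then the groups exchange roles. The events on which the network can branch form a $\sigma$-algebra, and we prove that it contains every $G$-invariant event.

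**Limitations.** Theorem 1 gives no depth bound. Both constructions use exact arithmetic and very large step sizes, and we do not claim that gradient training finds them.

Steps above one cannot be excluded in general. If $r=1$, $Y$ is entrywise positive and all $\eta_k\le1$, then $X_0$ is positive by Perron's theorem and (1) preserves positivity. The equivariant target $-Y_r$ is then out of reach.

## 3 Parameter learning

The networks in Theorem 1 are uncontrolled on an event of small probability, so we truncate the squared loss of [1]. For any fixed $b>0$, put
$$\mathrm{Risk}(f)=\mathbb E\min\{\|f(Y)-X_\star\|_{\mathrm F}^2,\,b\},$$
where an undefined output costs $b$. Let $\mathrm{Risk}^*$ be the infimum over equivariant Borel maps into $\overline{\mathcal M}$.

**Corollary 3 (Optimal risk).** *Suppose Assumption 1 holds.*

*(a) The infimum of the risk over all LRPCA networks is $\mathrm{Risk}^*$.*

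*(b) If the law of $(Y,X_\star)$ is $G$-invariant, then $\mathrm{Risk}^*$ is the Bayes risk among all estimators of rank at most $r$.*

*(c) There are depths $K_N\to\infty$, independent of the law, with the following property. Networks that minimize the empirical risk on $N$ independent samples to within $1/N$, over depth at most $K_N$, have risk tending to $\mathrm{Risk}^*$ in probability.*

In particular, under Assumption 1, LRPCA recovers $X_\star$ to any accuracy, with probability arbitrarily close to one, whenever some equivariant estimator recovers it exactly. The following case is far outside the recovery theorem of [1].

**Corollary 4 (Dense outliers).** *Let $n_1=n_2=n$, and fix $r$ and $\alpha\in(0,1)$. Let the support $\Omega$ of $S_\star$ contain each position independently with probability $\alpha$. Let $X_\star=L_\star R_\star^\top$, and suppose that, given $\Omega$, the factors and outlier values have a joint density. For every $\varepsilon>0$, some network with positive parameters satisfies*
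$$\mathbb P\big(\|X_K(Y,\Theta)-X_\star\|_{\mathrm F}\le\varepsilon\big)\ge1-\varepsilon-p_n,$$
*where $p_n$ depends only on $n,r,\alpha$ and tends to zero as $n\to\infty$.*

For example, 99% of the entries may carry positive outliers. No bound on $\mu$ or $\kappa$ is needed, and the parameters do not depend on the instance. Unlike the guarantee in [1], this one is distributional and has no convergence rate.

## 4 Conclusion

On generic data, deep LRPCA networks with positive parameters approximate every equivariant low-rank estimator in probability. Any further inductive bias must come from limited depth, limited parameter range or the training method. It remains open whether some finite bound on the step sizes preserves universality, and whether efficiently computable estimators need only polynomial depth.

## A Proofs

### A.1 Preliminaries

For $X\in\mathcal M$, let $P_U=XX^\dagger$, $P_V=X^\dagger X$ and $\mathcal A_X(C)=P_UC+CP_V$. Then
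$$Q_X(X+C)=X+\mathcal A_X(C)+CX^\dagger C,\qquad Q_{sX}(tM)=\frac{t^2}{s}Q_X(M). \tag{2}$$
The map $\mathcal A_X$ is onto the tangent space $T_X\mathcal M$. Its value determines $P_UC$ and $CP_V$ linearly. Hence $Q_X(X+C)$ is a continuous function of $(X,\mathcal A_X(C))$, and locally $CX^\dagger C=O(\|\mathcal A_X(C)\|_{\mathrm F}^2)$.

We often use that an analytic function on a connected manifold is either identically zero or nonzero almost everywhere.

**Lemma 5.** *Let $C$ be an untied array with magnitudes $a_1<\dots<a_p$, and put $a_0=0$. If $\zeta_i\in(a_{i-1},a_i)$, the arrays $\psi_{\zeta_i}(C)$ form a basis of $\mathbb R^p$.*

*Proof.* Sort the entries, remove their signs and take successive differences. The result is the matrix with entries $\min(a_j,\zeta_i)-\min(a_{j-1},\zeta_i)$, which is triangular with positive diagonal. ∎

**Lemma 6.** *If row $i$ or column $j$ of $\Gamma$ is nonzero, then $[\mathcal A_X(\Gamma)]_{ij}\ne0$ for almost every $X\in\mathcal M$.*

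*Proof.* By symmetry assume $a=\Gamma^\top e_i\neq0$. The entry equals $e_i^\top P_U\Gamma e_j+a^\top P_Ve_j$. The symmetric part of $ae_j^\top$ has the distinct eigenvalues $(a_j\pm\|a\|)/2$. Its trace against rank-$r$ projections is therefore nonconstant. Varying $V$ with $U$ fixed shows that the entry is not identically zero. ∎

### A.2 The unclipped flow

Put $F(X)=\mathcal A_X(Y-X)$ and $H=-DF(Y_r)$. Driessel [13] proved an analogue of the next lemma for a different, rank-preserving flow. Here we must also exclude loss of rank in finite time. We use a volume argument in the spirit of Aizenman [14].

**Lemma 7.** *Let $Y$ be regular. Then $H$ is diagonalizable with spectrum in $(0,2]$. From almost every point of $\mathcal M$, the solution of $\dot X=F(X)$ exists for all $t\ge0$ and tends to $Y_r$.*

*Proof.* Along the flow,
$$\frac{d}{dt}\tfrac12\|Y-X\|_{\mathrm F}^2=-\|P_UY-X\|_{\mathrm F}^2-\|YP_V-X\|_{\mathrm F}^2. \tag{3}$$

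*Equilibria.* Assume $n_1\ge n_2$. Suppose rank-$r$ orthogonal projections satisfy $PY=YP'$. Then $Y^\top YP'=Y^\top PY$ is symmetric, so $P'$ commutes with $Y^\top Y$. Thus $YP'$ is one of the matrices
$$X_I=\sum_{i\in I}\sigma_iu_iv_i^\top,\qquad |I|=r,$$
formed from the SVD of $Y$. These are exactly the equilibria. At $X=X_I$,
$$-DF(X)[W]=\mathcal A_X(W)-X^{\dagger\top}W^\top(Y-X)-(Y-X)W^\top X^{\dagger\top}.$$
For $i,k\in I$ and $j\notin I$, this has eigenvalue $2$ on $u_iv_k^\top$ and eigenvalues $1\mp\sigma_j/\sigma_i$ on $u_jv_i^\top\pm u_iv_j^\top$. It is the identity on the remaining tangent directions. This proves the claim about $H$. All equilibria other than $Y_r$ are hyperbolic and unstable, so their stable sets are null.

*Existence for all time.* Write $X=UAV^\top$, with $U,V$ orthonormal frames and $A$ invertible. The flow lifts to
$$\dot U=(I-UU^\top)YVA^{-1},\quad \dot V=(I-VV^\top)Y^\top UA^{-\top},\quad \dot A=2(U^\top YV-A).$$
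Put $g=\operatorname{tr}(U^\top YVA^{-1})$. Then $\frac{d}{dt}\log|\det A|=2(g-r)$.

On the Stiefel manifold, the field $U\mapsto(I-UU^\top)M$ has divergence $-(n_1-r)\operatorname{tr}(U^\top M)$. Indeed, its derivative in a direction $U_\perp J$ has $U_\perp$-component $-JU^\top M$, and its derivative along rotations of the frame is zero. The lifted field thus has divergence $-2\gamma g-2r^2$, where $\gamma=(n_1+n_2)/2-r\ge1$. With respect to $d\nu=|\det A|^\gamma\,dU\,dA\,dV$, its divergence is the constant $-c$, where $c=r(n_1+n_2)$.

Let $\Lambda$ be a sublevel set of $\|Y-UAV^\top\|_{\mathrm F}$. It is bounded and forward invariant. Since $g\det A$ is polynomial, $\int_\Lambda|g-r|\,d\nu<\infty$. Let $\tau$ be the lifetime of a solution. Changing variables at each time gives
$$\int_\Lambda\int_0^{\min(\tau,T)}|g(t)-r|\,dt\,d\nu\le Te^{cT}\int_\Lambda|g-r|\,d\nu<\infty.$$
If $\tau\le T$, then $\det A\to0$ and the inner integral is infinite. So $\tau=\infty$ almost everywhere.

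*Convergence.* When $\tau=\infty$, the right side of (3) tends to zero along a sequence of times. Pass to a subsequence on which $X,P_U,P_V$ converge. By the first step, the limit of $X$ is some $X_I$. By (3), every limit point in $\mathcal M$ is an equilibrium. Equilibria are isolated, so the whole solution converges to $X_I$. Outside a null set, $X_I=Y_r$. ∎

### A.3 Reachable states

Fix a law satisfying Assumption 1. A *state* is a Borel map from a Borel set of regular inputs to $\mathcal M$. Any formula defining a state is restricted to the inputs where it has rank $r$. We write $X^m\to X$ for convergence in probability on the domain of $X$, counting an undefined $X^m$ as infinitely far away.

A *block* is a finite composition of layers with finite positive parameters. Define
$$\mathcal R=\{\text{limits of states }\Phi_m(Y_r),\ \Phi_m\text{ blocks}\},\qquad \mathcal C=\{Z:\ sZ\in\mathcal R\text{ for all }s>0\}.$$
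Both sets are closed under limits and restrictions. Layers are continuous on $\mathcal M$, so they preserve $\mathcal R$. Letting $\zeta\to\infty$ shows that $\mathcal L_{\infty,\eta}$ does too. Since $X_0=Y_r$ when $\zeta_0\ge\|Y\|_\infty$, every member of $\mathcal R$ is a limit of network outputs.

**Lemma 8 (Changing scale).**

*(a) If $X^m\in\mathcal R$, $s_m\to\infty$ and $X^m/s_m$ tends to a state $Z$, then $Z\in\mathcal C$.*

*(b) If $X\in\mathcal R$, then $\mathcal J(X):=Q_X(X-Y)\in\mathcal C$.*

*(c) If $Z\in\mathcal C$ and $h,t,\zeta>0$, then $\mathcal C$ contains*
$$\mathcal B_h(Z):=Q_Z\big(Z-h(Y-Z)\big)\qquad\text{and}\qquad Q_Z\big(Z+t\mathcal S_\zeta(Z)\big).$$

*Proof.* (a) Fix $s>0$. Put $Z^m=X^m/s_m$ and $\eta=1-\sqrt{s/s_m}$, which is positive for large $m$. By (2),
$$\mathcal L_{\infty,\eta}(X^m)=Q_{Z^m}\big(\sqrt s\,Z^m+\eta Y/\sqrt{s_m}\big)\to sZ.$$

(b) We have $\mathcal L_{\infty,\eta}(X)/\eta^2\to\mathcal J(X)$ as $\eta\to\infty$. Apply (a).

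(c) First, $\mathcal B_h(Z)=h(1+h)\,\mathcal J\big(\tfrac{1+h}{h}Z\big)$. Second, take $\eta=t/(1+t)$. As $s\to\infty$,
$$\mathcal L_{s\zeta,\eta}(sZ)/s\to(1+t)^{-2}Q_Z\big(Z+t\mathcal S_\zeta(Z)\big),$$
and (a) applies. ∎

Next we obtain coefficients of both signs from positive steps. The use of negative eigenvalues for this purpose comes from linear control with positive inputs [15]. Enumerate the positive rationals as $\theta_1,\theta_2,\dots$. For $c\in\ell^1$, put
$$C_c=\sum_kc_k\psi_{\theta_k}(E),\qquad Z_c=Q_{Y_r}(C_c).$$
By Lemma 5, for every regular $Y$ the continuous linear map $c\mapsto C_c$ is onto $\mathbb R^{n_1\times n_2}$.

**Lemma 9 (Signed coefficients).** *For every $c\in\ell^1$, we have $Z_c\in\mathcal C$.*

*Proof.* Write $\mathcal A=\mathcal A_{Y_r}$. Let $\mathcal K$ consist of the maps $W(Y)\in T_{Y_r}\mathcal M$ that are limits in probability of $(\Phi_m(Y_r)-Y_r)/\delta_m$, for blocks $\Phi_m$ and positive $\delta_m\to0$. It contains zero and is closed under limits and positive scaling.

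Appending $\mathcal L_{\zeta,a\delta_m}$ to $\Phi_m$ replaces $W$ by $W+a\mathcal A\psi_\zeta(E)$. Appending $\mathcal L_{m,\eta}$ replaces $W$ by $(I-\eta H)W$. Dividing by $\eta$ and letting $\eta\to\infty$ gives $-HW$. By Horner's rule, $\mathcal K$ contains the closed convex cone $\mathcal K_0$ generated by
$$(-H)^k\mathcal A\psi_\zeta(E),\qquad k\ge0,\ \zeta>0. \tag{4}$$

This cone is stable under $-H$, and hence under $I-H/2$. By Lemma 7, $H^{-1}=\frac12\sum_{j\ge0}(I-H/2)^j$ pointwise, so the cone is stable under $H^{-1}$ too. It is therefore stable under $-I$, and is a closed linear space. In particular it contains $W=-tH^{-1}\mathcal A(C_c)$ for every $t>0$.

Now suppose $X^m=Y_r+\delta_m(W+o(1))$ and $-HW=\mathcal A(C)$. Then $F(X^m)/\delta_m\to\mathcal A(C)$, and the continuity noted after (2) gives
$$\mathcal L_{\infty,1/\delta_m}(X^m)\to Q_{Y_r}(Y_r+C). \tag{5}$$
Thus $Q_{Y_r}(Y_r+tC_c)\in\mathcal R$. Divide by $t^2$, let $t\to\infty$ and apply Lemma 8(a). ∎

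### A.4 Resetting and branching

**Lemma 10 (Reset and perturbation).** *Let $Z$ be a state.*

*(a) For almost every $\lambda>0$ and every $X\in\mathcal R$, there are blocks with $\Phi_m(\lambda Z)\to X$ on the common domain of $Z$ and $X$.*

*(b) If $Z\in\mathcal C$ and $\mathcal N\subset\mathcal M$ is a null Borel set, then $Z$ is a limit of members of $\mathcal C$ that take no value in $\mathcal N$.*

*Proof.* Since $Y$ is untied, $Y-\lambda Z(Y)$ is untied for all but finitely many $\lambda$. By Fubini's theorem, almost every $\lambda$ makes it untied almost surely. Fix such a $\lambda$, and let $\mathcal N_Y\subset\mathcal M$ be a jointly Borel family of null sets. We claim that there are blocks with
$$\Psi_m(\lambda Z)\to\lambda Z,\qquad \mathbb P\big(\Psi_m(\lambda Z)\in\mathcal N_Y\big)\to0. \tag{6}$$

Given $\varepsilon>0$, choose a finite grid $\zeta_1,\dots,\zeta_p$ that avoids the atoms of the entry magnitudes of $Y-\lambda Z$. Make it fine and wide enough to meet all the intervals of Lemma 5, outside an event of probability $\varepsilon$. For almost every remaining input, the map
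$$(\eta_1,\dots,\eta_p)\mapsto\mathcal L_{\zeta_p,\eta_p}\circ\dots\circ\mathcal L_{\zeta_1,\eta_1}(\lambda Z)$$
is smooth near zero. Its partial derivatives there are $\mathcal A_Z\psi_{\zeta_k}(Y-\lambda Z)$, which span the tangent space. So it is a submersion near zero.

Draw the steps uniformly from $(0,\delta)^p$. For each such input and all sufficiently small $\delta$, the output is within $\varepsilon$ of $\lambda Z$ and almost surely avoids $\mathcal N_Y$. Dominated convergence and Fubini's theorem give one choice of steps that works outside probability $2\varepsilon$. This proves (6).

(a) Let $\mathcal N_Y$ be the complement of the basin of $Y_r$ in Lemma 7. The basin is jointly open in $(Y,X)$, so (6) applies. By (2), $\mathcal L_{\infty,h}$ is a smooth consistent one-step method for $\dot X=F(X)$. Follow $\Psi_m$ by $k$ copies of $\mathcal L_{\zeta,T/k}$, choosing $T$, then $k$, then $\zeta$ large. The resulting outputs tend to $Y_r$. Finally, append a block that takes $Y_r$ close to $X$. This block is continuous at $Y_r$ wherever it is defined, so a sufficiently accurate reset gives the claim.

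(b) As $\lambda\to\infty$, the map $X\mapsto\mathcal J(\lambda X)/\lambda=Q_X(X-Y/\lambda)$ tends locally in $C^1$ to the identity. So the analytic map $\mathcal J$ has differential of rank $d$ almost everywhere, and $\mathcal N_Y=\mathcal J^{-1}(\lambda\mathcal N)$ is null. Take $\Psi_m$ from (6). The states $\mathcal J(\Psi_m(\lambda Z))/\lambda$ lie in $\mathcal C$ by Lemma 8(b). Restrict them to where they avoid $\mathcal N$, and let $m\to\infty$ and then $\lambda\to\infty$. ∎

**Lemma 11 (Branching).** *Let $Z,Z^-,Z^+\in\mathcal C$, with $Z^\pm$ defined almost surely, and let $\zeta>0$. Put*
$$B_-=\{\|Z\|_\infty<\zeta\},\qquad B_+=\{\|Z\|_\infty>\zeta\}.$$
*The state equal to $Z^-$ on $B_-$ and to $Z^+$ on $B_+$ belongs to $\mathcal C$.*

*Proof. Step 1.* Assume first that $Z':=Q_Z(\mathcal S_\zeta(Z))$ has rank $r$ on $B_+$. Fix $\varepsilon>0$ and a $\lambda$ for which Lemma 10(a) applies to both $Z$ and $Z'$.

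We have $\rho Z^\pm\in\mathcal R$ and $\mathcal J(\rho Z^\pm)/\rho\to Z^\pm$ as $\rho\to\infty$. Hence there are $\rho>0$ and blocks $\Phi_\pm$ such that
$$W^-=\mathcal J(\Phi_-(\lambda Z)),\qquad W^+=\mathcal J(\Phi_+(\lambda Z'))$$
have rank $r$ and satisfy $\|W^\pm/\rho-Z^\pm\|_{\mathrm F}<\varepsilon$ on $B_\pm$, outside an event of probability $\varepsilon$. Discard that event and keep these choices fixed.

Start from $s^4Z\in\mathcal R$ and apply the following operations in order. An entry $aW$ in the table means $a(W+o(1))$, pointwise as $s\to\infty$.

| Operation | State on $B_-$ | State on $B_+$ |
|---|---|---|
| $\mathcal L_{s^4\zeta,\ 1-\sqrt\lambda/s^2}$ | $\lambda Z$ | $s^4Z'$ |
| $\Phi_-$ | $\Phi_-(\lambda Z)$ | $s^4Z'$ |
| $\mathcal L_{\sqrt s,\ s^3}$ | $s^6W^-$ | $s^4Z'$ |
| $\mathcal L_{\infty,\ 1-\sqrt\lambda/s^2}$ | $\lambda s^2W^-$ | $\lambda Z'$ |
| $\Phi_+$ | $\lambda s^2W^-$ | $\Phi_+(\lambda Z')$ |
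| $\mathcal L_{\sqrt s,\ \sqrt\lambda\,s}$ | $\lambda s^2W^-$ | $\lambda s^2W^+$ |

In row 1, clipping is eventually inactive on $B_-$, so the calculation of Lemma 8(a) applies. On $B_+$, the argument of $Q$ in (1) is $s^4(\mathcal S_\zeta(Z)+o(1))$. Row 4 multiplies both states by $\lambda/s^4$ to leading order, by the same calculation. The entries that change in rows 3 and 6 follow as in Lemma 8(b). All unchanged entries follow from (2): if $X=a(W+o(1))$ with $W\in\mathcal M$ and $\eta\zeta=o(a)$, then $\mathcal L_{\zeta,\eta}(X)=a(W+o(1))$.

By Lemma 8(a), the state equal to $W^\pm$ on $B_\pm$ belongs to $\mathcal C$. Divide by $\rho$ and let $\varepsilon\to0$.

*Step 2.* We arrange the assumption of Step 1 after discarding an arbitrarily small probability. This suffices because $\mathcal C$ is closed.

If $\Gamma$ is the sign pattern of $\mathcal S_\zeta(X)$, then $\mathcal S_\zeta(X)=|\Gamma|\circ X-\zeta\Gamma$, where $\circ$ is the entrywise product. Fix $\Gamma$ and a position $(i,j)$ whose row or column meets its support. The analytic function
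$$X\mapsto[\mathcal A_X(|\Gamma|\circ X-\zeta\Gamma)]_{ij}$$
is not identically zero: scale $X$ toward zero and use Lemma 6. Also, $Q_X(X-\zeta\Gamma)$ has rank $r$ after scaling $X$ up, and hence almost everywhere. Let $\mathcal N$ be the union of these finitely many exceptional null sets.

Use Lemma 10(b) to perturb $Z$ off $\mathcal N$. The strict inequalities on $B_\pm$ survive outside a small probability. Then use Lemma 8(c) to replace $Z$ by $Q_Z(Z+t\mathcal S_\zeta(Z))$. This changes nothing on $B_-$. On $B_+$, every entry sharing a row or column with an entry of magnitude above $\zeta$ is a nonconstant polynomial in $t$. The rank is $r$ for all but finitely many $t$. So for large $t$, outside a small probability, an entire row exceeds $\zeta$ in magnitude.

Repeat the perturbation and replacement. Now all entries exceed $\zeta$ in magnitude on $B_+$. A third perturbation off $\mathcal N$ gives the assumption of Step 1. ∎

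### A.5 Proof of Theorem 1

If (ii) holds, a subsequence of networks converges almost surely to $f$. The set on which this subsequence converges is $G$-invariant. Its limit there, extended by zero, proves (i).

For the converse, assume that $f$ is equivariant.

*Step 1: a countable family of states.* Give $c\in\ell^1$ independent $N(0,4^{-k})$ coordinates. This law has full support, and $C_c(Y)$ is a nondegenerate Gaussian matrix for every regular $Y$. The matrix $Q_{Y_r}(C)$ has rank $r$ at $C=Y_r$, and hence for almost every $C$. By Fubini's theorem, there is a countable dense set $\mathbb D\subset\ell^1$ for which each $Z_c$ is defined almost surely.

For fixed $Y,c,k$, the iterate $\mathcal B_h^k(Z_c)$ is rational in $h$ and equals $Z_c$ at $h=0$. By induction on $k$, it has rank $r$ for all but finitely many $h$. So we can choose $h_l\downarrow0$ such that all members of
$$\mathcal Z=\{\mathcal B_{h_l}^k(Z_c):\ c\in\mathbb D,\ k\ge0,\ l\ge1\}$$
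are defined almost surely. They are equivariant, and they lie in $\mathcal C$ by Lemmas 8 and 9. Their common domain $\mathcal Y$ is invariant and has probability one.

*Step 2: for each $Y\in\mathcal Y$, the values of $\mathcal Z$ are dense in $\overline{\mathcal M}$.* The derivative of $Q_{Y_r}$ at $Y_r$ is $\mathcal A_{Y_r}$. Thus the values $Z_c(Y)$, $c\in\mathbb D$, are dense in a neighborhood $O$ of $Y_r$ in $\mathcal M$.

Let $T$ lie in the basin of $Y_r$. The flow carries $T$ into $O$ at some time $t$. Since $\mathcal B_h(X)=X-hF(X)+O(h^2)$, the maps $\mathcal B_{h_l}^{\lfloor t/h_l\rfloor}$ converge to the inverse flow map near that endpoint. So $T$ is a limit of values of $\mathcal Z$. The basin is dense by Lemma 7.

*Step 3: the norms of these states determine the orbit of the input.* Suppose $Y,Y'\in\mathcal Y$ and $\|Z(Y)\|_\infty=\|Z(Y')\|_\infty$ for all $Z\in\mathcal Z$.

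The pairs $(C,C')=(C_c(Y),C_c(Y'))$, $c\in\ell^1$, form a finite-dimensional vector space that projects onto each factor. On this space define the polynomial maps $q=Q_{Y_r}(C)$ and $q'=Q_{Y'_r}(C')$. By continuity, $\|q\|_\infty=\|q'\|_\infty$ everywhere.

Each position $e=(i,j)$ carries the strictly largest magnitude of $q$ on some nonempty open set. To see this, take $C=ab^\top$ with $a$ near $e_i$, $b$ near $e_j$ and $b^\top Y_r^\dagger a\ne0$, so that $q=(b^\top Y_r^\dagger a)\,ab^\top$. On that open set, $\prod_{e'}(q_e^2-q'^2_{e'})=0$. Hence $q_e=\pm q'_{e'}$ identically for some $e'$. Strict dominance shows that distinct $e$ give distinct $e'$. Therefore $q'=\pi q$ for a signed permutation $\pi$ of the positions.

We show that $\pi\in G$, by a special case of the classical rank-preserver argument [16]. The map $\pi$ sends an open subset of $\mathcal M$ into $\overline{\mathcal M}$. By analyticity and finite order, it maps $\overline{\mathcal M}$ onto itself. For $k\le r$, a point of the rank-at-most-$k$ set has rank below $k$ exactly when the directions of the lines through it, inside that set, span the whole matrix space. Descending in $k$, we find that $\pi$ preserves rank one.

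Two positions share a row or column exactly when a signed sum of their matrix units has rank one. So $\pi$ permutes the family of rows and columns. It preserves disjointness, so it either preserves the two types or exchanges them. The image of the all-ones matrix has rank one, so the signs factor into row and column signs. Thus $\pi\in G$.

Replace $Y'$ by $\pi^{-1}Y'$. Now $Z_c(Y)=Z_c(Y')$ for all $c$. Suppose $c\in\mathbb D$ and this common value $Z$ has its strictly largest magnitude at $(i,j)$. Comparing $\|\mathcal B_{h_l}(Z)\|_\infty$ for the two inputs as $h_l\to0$ gives
$$[\mathcal A_Z(Y-Y')]_{ij}=0.$$
The polynomial map $Q_{Y_r}$ is a submersion into $\mathcal M$ almost everywhere, so these $Z$ are dense in a nonempty open subset of $\mathcal M$. By Lemma 6, row $i$ of $Y-Y'$ vanishes. Since $i$ was arbitrary, $Y=Y'$.

*Step 4: assembling the network.* Let $\mathcal F$ consist of the Borel sets $B\subset\mathcal Y$ such that
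$$\mathbf 1_BZ^++\mathbf 1_{B^c}Z^-\in\mathcal C$$
for all almost surely defined $Z^\pm\in\mathcal C$. It is closed under complements and, by nesting, under finite intersections. Since $\mathcal C$ is closed, $\mathcal F$ is a $\sigma$-algebra.

By Lemma 11, $\mathcal F$ contains $\{\|Z\|_\infty>\zeta\}$ whenever $Z\in\mathcal Z$ and $\zeta$ is not an atom of $\|Z\|_\infty$. Hence $\chi=(\|Z\|_\infty)_{Z\in\mathcal Z}$ is $\mathcal F$-measurable.

Let $\Delta\subset\mathcal Y$ consist of the lexicographically first point of each orbit. By Step 3, $\chi$ is injective on $\Delta$. The Lusin–Souslin theorem [17, Theorem 15.1] says that injective Borel maps between standard Borel spaces send Borel sets to Borel sets. Every invariant Borel set $B\subset\mathcal Y$ therefore satisfies
$$B=\chi^{-1}\big(\chi(B\cap\Delta)\big)\in\mathcal F.$$

The sets $\{\|Z-f\|_{\mathrm F}<\varepsilon/2\}$, $Z\in\mathcal Z$, are invariant, and they cover $\mathcal Y$ by Step 2. Finitely many of them cover probability at least $1-\varepsilon/2$. Branching over these gives a member of $\mathcal C$ that is within $\varepsilon/2$ of $f$ on their union. A sufficiently close network output proves (ii). ∎

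### A.6 Proof of Theorem 2

(a) Every $T\in\mathcal T(Y)$ has the form $Q_{Y_r}(M)$. Indeed, let $\Xi$ be the real principal square root of $\Sigma^{-1}U^\top TV$. Choose $M$ with
$$MV=TV\Xi^{-1},\qquad U^\top M=\Sigma\,\Xi^{-1}\Sigma^{-1}U^\top T.$$
These conditions are compatible, since both give $U^\top MV=\Sigma\Xi$. Then $MY_r^\dagger M=TV(U^\top TV)^{-1}U^\top T=T$.

Work in the direct sum of the $N$ tangent spaces, which has dimension $D=Nd$. Let $H$ and $\mathcal A$ act blockwise. By Lemma 5, the vectors $\mathcal A\psi_\zeta(E)$ span this space.

All coefficients of $\det(xI+H)$ are positive. By Cayley–Hamilton, $-I$ is thus a positive combination of $-H,\dots,(-H)^D$. So every vector is a nonnegative combination of vectors (4) with $k\le D$. By Carathéodory's theorem for cones, at most $D$ terms are needed.

Apply this to $W=-H^{-1}\mathcal A(M-Y_r)$. The Horner construction in Lemma 9 uses at most $D$ layers to add terms and at most $D$ layers to multiply by $-H$. The layer in (5) then produces the labels in the limit. Taking these limits changes only parameter values, so the depth is at most $2D+1$.

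(b) The map from $\Theta$ to the $N$ outputs is semialgebraic on its domain. Its image, and the closure of its image, have dimension at most $2K+1<Nd$. ∎

### A.7 Proofs of the corollaries

*Proof of Corollary 3.* The loss is bounded and Lipschitz, so Theorem 1 shows that networks approach $\mathrm{Risk}^*$. Conversely, extending a network by zero gives an equivariant estimator without increasing its risk. This proves (a).

For (b), the group $G$ acts freely on untied matrices. Let $\Delta$ be a Borel set of orbit representatives of the regular matrices. Given any estimator $f$, let $f_g$ be the equivariant estimator that agrees with $f$ on $g\Delta$. By invariance of the law, the average of $\mathrm{Risk}(f_g)$ over $g\in G$ is $\mathrm{Risk}(f)$. So some $f_g$ is at least as good as $f$.

For (c), the subgraphs of the losses at each bounded depth form a semialgebraic family, which has finite VC dimension [18]. Empirical risks therefore converge uniformly, at a distribution-free rate. Let $K_N$ grow slowly enough to preserve uniform convergence, and apply (a). ∎

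**Lemma 12 (Genericity).** *Suppose $\Omega$ contains $\min(n_1,n_2)$ positions in distinct rows and columns. Then $LR^\top+S$ is regular for almost every choice of $L\in\mathbb R^{n_1\times r}$, $R\in\mathbb R^{n_2\times r}$ and $S$ supported on $\Omega$. In particular, almost every matrix is regular.*

*Proof.* A matrix $M$ is untied exactly when
$$p(M)=\prod_eM_e\prod_{e<e'}(M_e^2-M_{e'}^2)\ne0.$$
This holds for $Y$ when $S=0$ and the factors are generic. Having distinct nonzero singular values is also a polynomial nonvanishing condition. It holds when $L=0$ and $S$ has distinct positive values on the stated positions and zeros elsewhere. So both conditions hold almost everywhere.

For the residual, consider $\prod_{|I|=r}p(Y-X_I)$, with $X_I$ as in Lemma 7. Writing spectral projections by Lagrange interpolation shows that this product is symmetric in the squared singular values, and so is rational in $Y$. It suffices to find one point of the model where it is defined and nonzero.

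Take $(i,j)\in\Omega$, generic orthonormal frames $U,V$, and
$$Y=\sum_{k\le r}t^ku_kv_k^\top+t^{r+1}e_ie_j^\top.$$
As $t\to0$, the ratios of successive nonzero singular values tend to zero. The directions of the $r+1$ singular components tend to those of the $u_kv_k^\top$ and of $(I-P_U)e_ie_j^\top(I-P_V)$. For generic frames, all of these are untied.

Each $Y-X_I$ is dominated by the first component whose index is not in $I$, and this index is at most $r+1$. So every $Y-X_I$ is untied for small $t$. This persists under a small perturbation within the model that makes all singular values distinct and nonzero. ∎

*Proof of Corollary 4.* With probability tending to one, $\Omega$ contains a perfect matching [19]. On this event, $Y$ is almost surely regular by Lemma 12.

Every $(r+1)\times(r+1)$ minor of $Y$ that meets $\Omega$ is a nonzero polynomial in the factors and outlier values, so it is almost surely nonzero. The same holds for every $r\times r$ minor of $X_\star$.

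For a position $(i,j)$, consider sets $I\not\ni i$ and $J\not\ni j$ of size $r+1$. Call $(I,J)$ a *witness* if both $Y_{I\cup\{i\},J}$ and $Y_{I,J\cup\{j\}}$ have rank $r$. Almost surely, this happens exactly when both submatrices avoid $\Omega$, and then
$$[X_\star]_{ij}=Y_{i,J}\,Y_{I,J}^\dagger\,Y_{I,j}.$$
Define $[f(Y)]_{ij}$ by averaging the right side over all witnesses. Set $f(Y)=0$ if some position has no witness or the resulting matrix has rank above $r$. This map is Borel and equivariant.

Each position has $\lfloor(n-1)/(r+1)\rfloor$ candidate witnesses that involve disjoint sets of entries. Hence
$$\mathbb P\big(f(Y)\ne X_\star\big)\le n^2\Big(1-(1-\alpha)^{(r+1)(r+3)}\Big)^{\lfloor(n-1)/(r+1)\rfloor}\to0.$$
Apply Theorem 1 to $f$ and the law of $Y$ conditioned on $\Omega$ containing a perfect matching. ∎
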